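\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vs}{\varsigma}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{\varsigma}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hs}{\hat{\varsigma}}
\newcommand{\Pd}{\Pi^{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\range}{range}

\title{Triality Theory from Two Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the triality theorem of Gao and Wu for unconstrained global optimization. Earlier proofs compare the primal and dual Hessians through matrix factorizations. Here the two functions are compared directly, by a pair of one-line inequalities. The min-max duality, the double-max duality and, in equal dimensions, the double-min duality follow without second derivatives and without any nondegeneracy assumption. In unequal dimensions, the same inequalities read to second order give the weak double-min and saddle dualities. An example shows that nondegeneracy cannot be dropped from the weak double-min duality.
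\end{abstract}

\section{Introduction}

We study the global minimizers and local extrema in the problem
\begin{equation}
(\mathcal P):\quad \operatorname{ext}\Big\{\Pi(x)=V(\Lambda(x))+\tfrac12\la x,Ax\ra-\la x,f\ra \;\Big|\; x\in\R^n\Big\},
\end{equation}
where $\Lambda:\R^n\to\R^m$ has components $\Lambda_k(x)=\frac12\la x,B^kx\ra+\la b_k,x\ra$, the matrices $A,B^1,\dots,B^m$ are symmetric, and $f,b_1,\dots,b_m\in\R^n$. There is one standing assumption.
\begin{itemize}
\item[(H1)] $V:\R^m\to\R$ is differentiable and strictly convex.
\end{itemize}
Two more, concerning the critical point $\bx$ under study, are needed only for the weak dualities of Section~\ref{sec:general}.
\begin{itemize}
\item[(H2)] $\Pi$ is $C^2$ near $\bx$, and $\det\nabla^2\Pi(\bx)\ne0$.
\item[(H3)] $V$ is $C^2$ near $\Lambda(\bx)$, and $\nabla^2V(\Lambda(\bx))\succ0$.
\end{itemize}
Gao and Wu \cite{GW} work under all three. They treat (H3) as a consequence of their other assumptions, although strict convexity does not imply it. We use it only for $m>n$, where their statement refers to the dual Hessian, whose existence requires $\nabla^2V(\Lambda(\bx))$ to be invertible.

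Triality theory relates the extrema of $\Pi$ to those of a canonical dual function on $\R^m$. Its min-max part goes back to Gao and Strang \cite{GS}, and its double-max and double-min parts to Gao \cite{GaoBook}. The double-min part fails without further conditions \cite{Gao03,VZ}. Gao and Wu \cite[Theorems 2--4]{GW} showed that it holds for $m=n$, and that for $m\neq n$ it survives on an affine subspace. Their proof computes both Hessians and compares them by the Sherman--Morrison--Woodbury identity, simultaneous diagonalization and a singular value decomposition. The proofs for special classes in \cite{MG,JG} also rest on singular value decompositions. The closest work, and the simplest rigorous treatment we know, is that of Z\u alinescu \cite{Z}. He compares the Hessians by means of a proposition on the extreme eigenvalues of operators $HH^*$ and $H^*H$. He also poses an open problem on the double-min and double-max dualities when $V$ is only of Legendre type.

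Our purpose is to prove the theorem of Gao and Wu without computing or factoring either Hessian. Section~\ref{sec:dual} recalls the canonical dual. Section~\ref{sec:strong} gives the two inequalities and derives the strong dualities from (H1) alone. Section~\ref{sec:general} treats $m\ne n$. Two degenerate examples are worked out in Section~\ref{sec:appl}, the origins of the method are discussed in Section~\ref{sec:rel}, and a few remarks close the paper.

\section{Canonical Duality and Critical Pairs}\label{sec:dual}

The material of this section is standard; see \cite{GaoBook,GW,Z}. Let $V^*(\vs)=\sup_\xi\{\la\xi,\vs\ra-V(\xi)\}$. We use two textbook facts \cite[Theorems 23.5 and 26.5]{R}. First, $\la\xi,\vs\ra-V^*(\vs)\le V(\xi)$, with equality exactly when $\vs=\nabla V(\xi)$. Second, under (H1) the set $\cV_a^*=\nabla V(\R^m)$ is open, and $\nabla V:\R^m\to\cV_a^*$ is a homeomorphism with inverse $\nabla V^*$.

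Put $G(\vs)=A+\sum_k\vs_kB^k$ and $F(\vs)=f-\sum_k\vs_kb_k$. The total complementary function on $\R^n\times\cV_a^*$ is
\begin{align*}
\Xi(x,\vs)&=\la\Lambda(x),\vs\ra-V^*(\vs)+\tfrac12\la x,Ax\ra-\la x,f\ra\\
&=\tfrac12\la x,G(\vs)x\ra-\la x,F(\vs)\ra-V^*(\vs).
\end{align*}
Let $\cS_a$ be the set of $\vs\in\cV_a^*$ for which $G(\vs)x=F(\vs)$ has a solution.\footnote{In \cite{GW} the set $\cV_a^*$ is written as $\nabla V(\Lambda(\R^n))$, which has no interior when $m>n$. Since the dual function is differentiated there in all $m$ directions, we use the open set $\nabla V(\R^m)$.} The canonical dual function is defined on $\cS_a$ by $\Pd(\vs)=\Xi(x,\vs)$, where $x$ is any such solution; the value does not depend on the choice. Set
\[
\cS_a^+=\{\vs\in\cS_a\mid G(\vs)\succeq0\},\qquad
\cS_a^-=\{\vs\in\cS_a\mid G(\vs)\prec0\},
\]
and note that $\cS_a^-$ is open. We shall pass between the two problems by the continuous maps
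\[
\hs(x)=\nabla V(\Lambda(x)),\qquad \hx(\vs)=G(\vs)^{-1}F(\vs)\quad(\det G(\vs)\neq0).
\]
By the first fact above, and because $\Xi(\cdot,\vs)$ is a quadratic with Hessian $G(\vs)$,
\begin{align}
\Pi(x)&=\max_{\vs\in\cV_a^*}\Xi(x,\vs),\quad\text{attained only at }\vs=\hs(x),\label{primal}\\
\Pd(\vs)&=\begin{cases}\min_x\Xi(x,\vs),&\vs\in\cS_a^+,\\ \max_x\Xi(x,\vs),&\vs\in\cS_a^-.\end{cases}\label{dual}
\end{align}

Where $G(\vs)$ is invertible, $\nabla_x\Xi(\hx(\vs),\vs)=0$, so the chain rule gives $\nabla\Pd(\vs)=\Lambda(\hx(\vs))-\nabla V^*(\vs)$. Thus $\bs$ is a critical point of $\Pd$ and $\bx=\hx(\bs)$ precisely when
\begin{equation}\label{crit}
G(\bs)\bx=F(\bs),\qquad \bs=\hs(\bx).
\end{equation}
We call a solution $(\bx,\bs)$ of \eqref{crit} a \emph{critical pair}. If $G(\bs)$ is singular, $\Pd$ need not be defined near $\bs$, and \eqref{crit} is taken as the meaning of criticality. This is also the form in which criticality is used in \cite{GW}.

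\begin{theorem}[Complementary-dual principle]\label{thm:cd}
If $(\bx,\bs)$ is a critical pair, then $\nabla\Pi(\bx)=0$ and $\Pi(\bx)=\Xi(\bx,\bs)=\Pd(\bs)$.
\end{theorem}

\begin{proof}
We have $\nabla\Pi(x)=G(\hs(x))x-F(\hs(x))$, which vanishes at $\bx$. The two equalities are \eqref{primal} and the definition of $\Pd$.
\end{proof}

From now on $(\bx,\bs)$ is a critical pair and $c=\Pi(\bx)=\Pd(\bs)$. We write $J$ for the $n\times m$ matrix with columns $B^k\bx+b_k$, so that $J^T$ is the derivative of $\Lambda$ at $\bx$. By \eqref{crit}, $G(\vs)\bx-F(\vs)=J(\vs-\bs)$. Hence
\begin{equation}\label{shift}
\hx(\vs)=\bx-G(\vs)^{-1}J(\vs-\bs)\qquad(\vs\in\cS_a^-).
\end{equation}
In particular, if $\bs\in\cS_a^-$, the derivative of $\hx$ at $\bs$ is $-G(\bs)^{-1}J$.

\section{Strong Triality}\label{sec:strong}

On $\cS_a^-$, passing from either problem to the other never lowers the value. Along the kernels of $J^T$ and $J$, the value drops.

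\begin{lemma}\label{lem:key}
Let $\bs\in\cS_a^-$.
\begin{itemize}
\item[(a)] For all $x$ near $\bx$ and all $\vs$ near $\bs$,
\begin{equation}\label{two}
\Pi(x)\le\Pd(\hs(x)),\qquad \Pd(\vs)\le\Pi(\hx(\vs)).
\end{equation}
\item[(b)] The point $\bx$ is a strict local maximizer of $\Pi$ on $\bx+\ker J^T$, and $\bs$ is a strict local maximizer of $\Pd$ on $\bs+\ker J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both $\hs(x)$ and $\vs$ lie in the open set $\cS_a^-$. So \eqref{primal} and \eqref{dual} give
\[
\Pi(x)=\Xi(x,\hs(x))\le\Pd(\hs(x)),\qquad \Pd(\vs)=\Xi(\hx(\vs),\vs)\le\Pi(\hx(\vs)).
\]

(b) Let $u\in\ker J^T$. Then $w=\Lambda(\bx+u)-\Lambda(\bx)=O(|u|^2)$. Since $\bs=\nabla V(\Lambda(\bx))$,
\[
\Pi(\bx+u)-\Xi(\bx+u,\bs)=V(\Lambda(\bx)+w)-V(\Lambda(\bx))-\la w,\bs\ra=o(|u|^2).
\]
Therefore $\Pi(\bx+u)=c+\frac12\la u,G(\bs)u\ra+o(|u|^2)<c$ for small $u\ne0$.

Now let $\vs\in\cS_a^-$ with $0\ne\vs-\bs\in\ker J$. Then $\hx(\vs)=\bx$ by \eqref{shift}, so \eqref{primal} gives
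\begin{equation}\label{onker}
\Pd(\vs)=\Xi(\bx,\vs)<\Pi(\bx)=c.
\end{equation}
This proves (b).
\end{proof}

\begin{theorem}[Tri-duality]\label{thm:strong}
Assume (H1), and let $(\bx,\bs)$ be a critical pair.

If $\bs\in\cS_a^+$, then for all $m,n$ the min-max duality holds:
\begin{equation}\label{minmax}
\Pi(\bx)=\min_{x\in\R^n}\Pi(x)=\max_{\vs\in\cS_a^+}\Pd(\vs)=\Pd(\bs).
\end{equation}

If $\bs\in\cS_a^-$, then for all $m,n$ the double-max duality holds:
\begin{equation}\label{dmax}
\bx\text{ is a local maximizer of }\Pi\iff\bs\text{ is a local maximizer of }\Pd.
\end{equation}

If $\bs\in\cS_a^-$ and $m=n$, then the double-min duality holds:
\begin{equation}\label{dmin}
\bx\text{ is a local minimizer of }\Pi\iff\bs\text{ is a local minimizer of }\Pd.
\end{equation}
\end{theorem}

\begin{proof}
We take the three statements in turn.
\begin{itemize}
\item \emph{Min-max.} For $x\in\R^n$ and $\vs\in\cS_a^+$, \eqref{primal} and \eqref{dual} give $\Pd(\vs)\le\Xi(x,\vs)\le\Pi(x)$. Equality holds at $(\bx,\bs)$.

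\item \emph{Double-max.} The maps $\hs$ and $\hx$ are continuous and exchange $\bx$ and $\bs$. If $\Pd\le c$ near $\bs$, then $\Pi(x)\le\Pd(\hs(x))\le c$ near $\bx$. If $\Pi\le c$ near $\bx$, then $\Pd(\vs)\le\Pi(\hx(\vs))\le c$ near $\bs$.

\item \emph{Double-min.} If either point is a local minimizer, Lemma~\ref{lem:key}(b) forces $\ker J^T=\{0\}$ or $\ker J=\{0\}$, so the square matrix $J$ is invertible. By the inverse function theorem, $\hx$ and $\Lambda$ are local homeomorphisms at $\bs$ and $\bx$, respectively. So is $\hs=\nabla V\circ\Lambda$ at $\bx$.

Suppose $\Pi\ge c$ near $\bx$. Every $\vs$ near $\bs$ is $\hs(x)$ for some $x$ near $\bx$, and \eqref{two} gives $\Pd(\vs)\ge\Pi(x)\ge c$. Suppose instead $\Pd\ge c$ near $\bs$. Every $x$ near $\bx$ is $\hx(\vs)$ for some $\vs$ near $\bs$, and \eqref{two} gives $\Pi(x)\ge\Pd(\vs)\ge c$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
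In \cite{GW} the equivalences \eqref{dmax} and \eqref{dmin} are stated for extrema over some neighborhood $\cX_o\times\cS_o\subset\R^n\times\cS_a^-$ of $(\bx,\bs)$. Every sufficiently small neighborhood serves.
\end{remark}

\begin{remark}\label{rem:leg}
The function $V$ need not be finite everywhere. Let it be of Legendre type, that is, closed, proper, convex, essentially smooth and essentially strictly convex. Then $\nabla V$ is a homeomorphism from $\operatorname{int}\operatorname{dom}V$ onto $\cV_a^*=\operatorname{int}\operatorname{dom}V^*$ with inverse $\nabla V^*$ \cite[Theorem 26.5]{R}. At a critical pair, $\Lambda(\bx)\in\operatorname{int}\operatorname{dom}V$. Hence \eqref{primal} holds near $\bx$, while $\Xi(x,\vs)\le\Pi(x)$ holds everywhere, and the proofs are unchanged. So \eqref{dmax} and \eqref{dmin} hold throughout the class for which Z\u alinescu raised the question (see \cite[Section 7]{Z}). This class includes the logarithmic example of \cite[Section 5]{GW}.
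\end{remark}

\section{Triality for Unequal Dimensions}\label{sec:general}

Let $\bs\in\cS_a^-$, and write $H=\nabla^2\Pi(\bx)$ and $H^d=\nabla^2\Pd(\bs)$ when these exist. We need two elementary facts. If $\varphi$ is $C^2$ near a critical point $z$, then
\begin{equation}\label{taylor}
\varphi(z+tw+o(t))=\varphi(z)+\tfrac12t^2\la w,\nabla^2\varphi(z)w\ra+o(t^2).
\end{equation}
Also, if the quadratic form of a symmetric matrix has a given sign ($>0$, $\ge0$, $<0$ or $\le0$) on the nonzero vectors of a $k$-dimensional subspace, then at least $k$ eigenvalues have that sign. Indeed, the subspace meets the span of the remaining eigenvectors only in $0$.

\begin{lemma}\label{lem:less}
Assume (H1) and (H2). If $m<n$ and $\bs\in\cS_a^-$ is a local minimizer of $\Pd$, then $H$ has $m$ positive and $n-m$ negative eigenvalues.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}(b), $J$ has rank $m$, and $H$ is negative semidefinite on $\ker J^T$, which has dimension $n-m$. By \eqref{two}, $\Pi(\hx(\bs+tv))\ge\Pd(\bs+tv)\ge c$ for each $v\in\R^m$ and small $t$. So by \eqref{shift} and \eqref{taylor}, $H$ is positive semidefinite on the range of $G(\bs)^{-1}J$, which has dimension $m$. By (H2), no eigenvalue of $H$ is zero.
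\end{proof}

\begin{lemma}\label{lem:more}
Assume (H1)--(H3). If $m>n$, $\bs\in\cS_a^-$ and $\bx$ is a local minimizer of $\Pi$, then $H^d$ has $n$ positive and $m-n$ negative eigenvalues.
\end{lemma}

\begin{proof}
By (H3), $\hs$ has a derivative $Q$ at $\bx$. By (H3) and the inverse function theorem, $V^*$ and hence $\Pd$ are $C^2$ near $\bs$, with $\nabla^2V^*(\bs)\succ0$. On $\bs+\ker J$, the equality in \eqref{onker} shows that $\Pd$ is locally $-V^*$ plus an affine function. So $H^d$ is negative definite on $\ker J$, which has dimension at least $m-n$.

Since $\bx$ is a local minimizer, (H2) gives $H\succ0$. Applying \eqref{taylor} to both sides of $\Pd(\hs(\bx+tu))\ge\Pi(\bx+tu)$ gives $Q^TH^dQ\succeq H\succ0$. So $Q$ has rank $n$, and $H^d$ is positive definite on its range.
\end{proof}

In the setting of Lemma~\ref{lem:less}, choose any $P_\flat\in\R^{n\times m}$ and $P_\sharp\in\R^{n\times(n-m)}$ with $P_\flat^THP_\flat\succ0$ and $P_\sharp^THP_\sharp\prec0$. In the setting of Lemma~\ref{lem:more}, choose any $Q_\flat\in\R^{m\times n}$ and $Q_\sharp\in\R^{m\times(m-n)}$ with $Q_\flat^TH^dQ_\flat\succ0$ and $Q_\sharp^TH^dQ_\sharp\prec0$. The lemmas show that such matrices exist: take orthonormal eigenvectors as columns. The affine subspaces of \cite{GW} are
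\begin{align*}
\cX_\flat&=\bx+\range P_\flat,&\cX_\sharp&=\bx+\range P_\sharp,\\
\cS_\flat&=\bs+\range Q_\flat,&\cS_\sharp&=\bs+\range Q_\sharp.
\end{align*}
The next statement contains both the Triality Theorem and the Weak Saddle Duality Theorem of \cite{GW}.

\begin{theorem}[Triality]\label{thm:tri}
Assume (H1), and let $(\bx,\bs)$ be a critical pair. If $\bs\in\cS_a^+$, then \eqref{minmax} holds. If $\bs\in\cS_a^-$, then \eqref{dmax} holds, and so does \eqref{dmin} when $m=n$. Moreover, for $\bs\in\cS_a^-$ and every sufficiently small neighborhood $\cX_o\times\cS_o$ of $(\bx,\bs)$, the following are true.
\begin{enumerate}
\item If $m<n$, (H2) holds and $\bs$ is a local minimizer of $\Pd$, then $\bx$ is a saddle point of $\Pi$, and
\begin{equation}\label{weak1}
\Pi(\bx)=\min_{\cX_o\cap\cX_\flat}\Pi=\max_{\cX_o\cap\cX_\sharp}\Pi=\min_{\cS_o}\Pd=\Pd(\bs).
\end{equation}
\item If $m>n$, (H2) and (H3) hold and $\bx$ is a local minimizer of $\Pi$, then $\bs$ is a saddle point of $\Pd$, and
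\begin{equation}\label{weak2}
\Pi(\bx)=\min_{\cX_o}\Pi=\min_{\cS_o\cap\cS_\flat}\Pd=\max_{\cS_o\cap\cS_\sharp}\Pd=\Pd(\bs).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The unnumbered assertions are Theorem~\ref{thm:strong}. In case 1, $\bx$ is a critical point of $\Pi$ and $H$ is indefinite by Lemma~\ref{lem:less}, so $\bx$ is a saddle point. The restrictions of $\Pi$ to $\cX_\flat$ and $\cX_\sharp$ have Hessians $P_\flat^THP_\flat\succ0$ and $P_\sharp^THP_\sharp\prec0$ at $\bx$. The second derivative test and Theorem~\ref{thm:cd} give \eqref{weak1}. In case 2, $H^d$ is indefinite by Lemma~\ref{lem:more}, and the same test applied to $\Pd$ on $\cS_\flat$ and $\cS_\sharp$ gives \eqref{weak2}.
\end{proof}

\section{Application}\label{sec:appl}

In the first example, Theorem~\ref{thm:strong} classifies a critical point about which the Hessians say nothing.

\begin{example}\label{ex:one}
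Let $m=n=1$, $A=-1$, $f=0$ and $\Lambda(x)=x+\frac12x^2$. For $\kappa>\frac3{16}$, let $V$ be the conjugate of
\[
V^*(\vs)=\tfrac12\vs^2+\tfrac12\vs^3+\kappa\vs^4 .
\]
This quartic has a positive second derivative, so $V$ satisfies (H1). The pair $(0,0)$ is critical, $\cS_a^-=(-\infty,1)$, and
\[
\Pd(\vs)=\frac{\vs^2}{2(1-\vs)}-V^*(\vs)=\vs^4\Big(\frac1{2(1-\vs)}-\kappa\Big).
\]
Here $H=H^d=0$ for every $\kappa$. By Theorem~\ref{thm:strong}, $\bx=0$ is a local minimizer of $\Pi$ for $\kappa<\frac12$, a local maximizer for $\kappa>\frac12$, and neither for $\kappa=\frac12$.
\end{example}

The second example shows that the nondegeneracy in (H2) is needed for \eqref{weak1}, however the line $\cX_\flat$ is chosen.

\begin{example}\label{ex:two}
Let $n=2$, $m=1$, $A=-I$, $f=0$, $\Lambda(x)=x_1+x_1x_2$ and $V(\xi)=\log\cosh\xi$. The pair $\bx=0$, $\bs=0$ is critical and $G(0)=-I$. Since $(V^*)'=\operatorname{artanh}$,
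\[
\Pd(\vs)=\frac{\vs^2}{2(1-\vs^2)}-V^*(\vs)=\tfrac5{12}\vs^4+O(\vs^6),
\]
so $\bs$ is a strict local minimizer. But $H=\operatorname{diag}(0,-1)$ and $\Pi(x_1,0)=-\frac1{12}x_1^4+O(x_1^6)$. Thus $\bx$ is a strict local maximizer of $\Pi$ on every line through it. By \eqref{two}, it is nevertheless a strict local minimizer along the curve $\hx(\vs)=(\vs,\vs^2)/(1-\vs^2)$.
\end{example}

\section{Relation to Lagrangian Duality and Matrix Proofs}\label{sec:rel}

The representations \eqref{primal} and \eqref{dual} are known; see \cite[equations (5), (11) and (18)]{Z}. The proof of \eqref{minmax} is the usual weak duality argument, as in \cite[Proposition 2]{Z}. The idea of obtaining a primal and a dual problem by extremizing one Lagrangian in the same sense in each variable belongs to the nonconvex duality of Toland \cite{T} and Auchmuty \cite{A}, and it also underlies the bi-duality theory in \cite{GaoBook}. Up to sign, the inequalities \eqref{two} are the analogue for $\Xi$ of the monotonicity of the d.c.\ algorithm of Pham Dinh and Le Thi \cite{PL}. The proof of \eqref{dmax} parallels their transfer of local minimizers between dual d.c.\ programs.

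What is added here is that the same inequalities also transfer extrema of the opposite kind. By Lemma~\ref{lem:key}(b), a local minimum on either side forces $J$ to have full rank. For $m=n$ the maps $\hx$ and $\hs$ then cover whole neighborhoods. For $m\ne n$ their derivatives supply the directions of increase, and the kernels supply the directions of decrease.

Under (H2) and (H3), the matrix proofs could also be shortened by applying Haynsworth's inertia formula \cite{H}, since $H$ and $H^d$ are the two Schur complements in $\nabla^2\Xi(\bx,\bs)$. That route still has to compute both Hessians, and it cannot decide cases such as Example~\ref{ex:one}.

\section{Concluding Remarks}

All the local statements of the triality theorem come from Lemma~\ref{lem:key}. Beyond basic properties of the Legendre transform, the strong dualities use only the inverse function theorem, and the weak ones add Taylor's formula and a dimension count. The nondegeneracy assumed in \cite{GW} is unnecessary for the strong dualities. It is needed to replace a curved set, on which the weak double-min duality holds by \eqref{two}, with an affine subspace, as Example~\ref{ex:two} shows. As in \cite{GW}, critical pairs with $G(\bs)$ indefinite are not classified.

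\end{document}
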